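# A Hamming-Ball Design for Cascaded Coded Distributed Computing with as Many Files as Nodes

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the hypercuboid design of Woolsey, Chen and Ji for cascaded coded distributed computing (CDC), files and functions are the points of a lattice, and each of the $K$ nodes maps and reduces one hyperplane. For large computation load $r$ the communication load is close to $1/2$, but a homogeneous network needs $(K/r)^r$ files. We ask what happens when hyperplanes are replaced by other shapes. Using Hamming balls, we obtain load at most $1/2+\epsilon$ with exactly $K$ files and $K$ functions, each replicated $r$ times. This holds for all large $K$ and every heterogeneous network with integer $r$ whose nodes each map between $\exp(C_\epsilon\sqrt{\ln K\ln\ln K})$ and $K/2$ files. The value $1/2$ is asymptotically optimal when every node has a vanishing share of the work. Earlier homogeneous schemes with $K$ files reached it only for $r$ of order $\sqrt K$ or more, whereas here $r=K^{o(1)}$ suffices. We also prove a converse for arbitrary shuffle codes. It shows that the optimal load for balls in an $n$-dimensional lattice falls from $1$ to $1/2$ at radius $\Theta(\sqrt n)$, and that axis-parallel flats of dimension $o(n)$ give no asymptotic gain.

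## I. Introduction

Coded distributed computing [1] uses repeated Map computations to shorten the Shuffle phase of a MapReduce job. In the *cascaded* setting, each of $N$ files is mapped at $r$ nodes and each of $Q$ functions is reduced at $s$ nodes. If $s=r$ and every node has a small share of the functions, the communication load cannot be much below $1/2$. The scheme of [1] approaches this value with $\binom Kr$ files.

Woolsey, Chen and Ji [2] lowered the number of files to $(K/r)^r$ and covered a class of heterogeneous networks. Their design is *matched*: files and functions share one index set, and a node reduces function $x$ exactly when it maps file $x$. The outputs of one iteration are then already in place for the next. Matching also gives their main coding step. If $v_{x,y}$ is the intermediate value (IV) of function $x$ on file $y$, then $v_{x,y}\oplus v_{y,x}$ serves every node that needs either IV.

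Later work reached $N=Q=K$ through combinatorial designs [3]–[6]. The schemes of [3] and [6] have $r>\sqrt K$. Those of [4], [5] attain load about $1/2$ by making almost every two files meet at a node, which can then send the pair. In a homogeneous network, at most a fraction $r^2/K$ of the pairs of files meet, so this method needs $r\ge(1-o(1))\sqrt K$. Zhang *et al.* [7] obtain load just below $1/2$ for $r=s+1$ with about $K^2/s$ files, using an assignment that is not matched. To our knowledge, for homogeneous networks with $r=s\le K^{1/2-\delta}$, no published scheme has load $1/2+o(1)$ with $O(K)$ files, and no matched scheme has it with polynomially many files.

We return to the lattice of [2] and ask **whether a hyperplane is the right shape to give to a node**. Smaller shapes allow fewer files. They also make two typical files share no node, which appears to rule out pairing.

*Contributions:* We show that all pairs can be delivered even though almost none of them can be formed by a single node.

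- We give each node a Hamming ball of radius $\rho$ in an $n$-dimensional hypercuboid. For long IVs, load $1/2+e^{-2\rho^2/n}$ is achievable. A slightly weaker bound is achieved using only XORs of whole IVs (Theorem 1).
- For large $K$, we obtain load $1/2+\epsilon$ with $N=Q=K$. The nodes may map any numbers of files between $\exp(C_\epsilon\sqrt{\ln K\ln\ln K})$ and $K/2$, provided that the average is an integer (Theorem 2).
- We prove an isoperimetric converse. For large $n$, the optimal load of the ball design is $1-\Theta(\rho/\sqrt n)$ when $1\le\rho\le\sqrt n$, and $1/2+e^{-\Theta(\rho^2/n)}$ when $\sqrt n\le\rho\le n/60$ (Theorem 4).
- If the nodes are all the axis-parallel $d$-dimensional flats, the load is at least $1-2d/(n+1)$ (Theorem 5).

Several tools come from earlier work. The pairing and the rounds indexed by distance are from [2]. That parity agrees with a polynomial of degree $O(\sqrt n)$ on most of the cube is classical; see, e.g., [9]. Interpolation of this kind underlies the non-rigidity theorem of Alman and Williams [10]. Our binary rank estimate splits polynomials by degree in the manner of Croot, Lev and Pach [11].

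The closest coding result we know is the minrank bound for generalized Kneser graphs of Golovnev and Haviv [12]. It gives an index code for one all-knowing sender when each receiver knows the messages near the antipode of its request. Here there is no such sender, and each IV has many receivers. Our converse extends the node-by-node arguments of [1], [2], [8] to random sets of nodes, using Shearer's inequality [13].

Section II gives the model and Section III the design. Section IV states the loads and the converse bounds, Section V compares them with earlier schemes, and Section VI concludes. The proofs are in the appendices.

*Notation Convention:* We write $[n]=\{1,\dots,n\}$, $d_H$ for Hamming distance, and $\mathrm{Bin}(n)$ for a binomial variable with parameters $n$ and $1/2$. We often use Hoeffding's inequality, which gives
$$\Pr[\mathrm{Bin}(n)\ge n/2+h]\le e^{-2h^2/n}\quad(h\ge0).\tag{1}$$

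## II. Network Model and Problem Formulation

We use the model of [1], [2]. Node $k\in[K]$ maps the files indexed by $\mathcal M_k$ and reduces the functions indexed by $\mathcal W_k$. Every file is mapped at least once, and every function is reduced at exactly $s$ nodes. The computation load is $r=\frac1N\sum_k|\mathcal M_k|$. A design is *matched* if $N=Q$ and $\mathcal W_k=\mathcal M_k$ for all $k$.

The IVs $v_{x,y}$ are independent uniform strings of $T$ bits. Node $k$ computes all $v_{x,y}$ with $y\in\mathcal M_k$. It then broadcasts a fixed-length message $Z_k$, which may be any function of these IVs. From all the messages and its own IVs, it must recover every $v_{x,y}$ with $x\in\mathcal W_k$. The communication load $L$ is the total number of broadcast bits divided by $QNT$.

**Definition 1.** For a given file mapping and function assignment, $L^*$ is the infimum of $L$ over all $T$ and all valid shuffles.

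## III. Hamming-Ball Approach for Cascaded CDC

### A. 4-Dimensional Homogeneous Example

**Example 1.** Index $K=N=Q=16$ nodes, files and functions by $\{0,1\}^4$. Each node maps and reduces its own point and its four neighbors, so $r=s=5$. Two points at distance $1$ or $2$ belong to a common node. The corresponding $160$ IVs are therefore sent as $80$ pairs.

Now consider the $16$ IVs $a(y)=v_{\bar y,y}$, where $\bar y$ is the antipode of $y$. No node knows both $a(y)$ and $a(\bar y)$. Regard the IVs as vectors over $\mathbb F_5$, and let $A$ be the adjacency matrix of the cube. Node $k$ can compute $(Aa)(k)$, the sum of $a$ over the neighbors of $k$. The eigenvalues of $A$ are $4,2,0,-2,-4$, with multiplicities $1,4,6,4,1$. Hence $A$ has rank $10$, and ten transmissions reveal all of $Aa$.

Let $(Pa)(y)=a(\bar y)$. On the five eigenspaces, $P$ equals $1,-1,1,-1,1$. It follows that
$$24(I-P)=(16A-A^3)A .$$
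Every node can thus compute every difference $v_{\bar y,y}-v_{y,\bar y}$. A node that reduces function $\bar y$ also maps file $\bar y$, so it cancels the second term.

At distance $3$, each of the eight $3$-dimensional subcubes is served in the same way by its adjacency matrix minus $I$. This matrix has rank $5$ and yields sums instead of differences. For long IVs the load is $(80+40+10)/256\approx0.508$. Pairing where possible and sending the rest uncoded would give $0.625$.

### B. General Achievable Scheme

**Ball File Mapping and Function Assignment:** Let $\Omega=[m_1]\times\dots\times[m_n]$ with all $m_i\ge2$, and let $\rho\ge1$ be an integer. Nodes, files and functions are all indexed by $\Omega$, and
$$\mathcal M_k=\mathcal W_k=\mathcal B(k):=\{y\in\Omega:d_H(k,y)\le\rho\}.$$
All balls have the same size $b$, and every point lies in $b$ balls. Thus $K=N=Q=|\Omega|$ and $r=s=b$. We call this the *ball design*.

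**Map Phase:** Node $k$ computes $v_{x,y}$ for all $x\in\Omega$ and $y\in\mathcal B(k)$.

**Multi-round Shuffle Phase:** A *$\gamma$-subcube* is a product $C_1\times\dots\times C_n\subseteq\Omega$ in which $\gamma$ factors have two elements and the others have one. We identify it with $\{0,1\}^\gamma$, write $\bar y$ for the corner opposite to $y$, and attach to it the $2^\gamma$ IVs
$$a(y)=v_{\bar y,y}.$$
An IV $v_{x,y}$ with $d_H(x,y)=\gamma$ is attached to exactly one subcube, namely $\prod_i\{x_i,y_i\}$. Round $\gamma\in[n]$ treats each $\gamma$-subcube separately.

Call a $2^\gamma\times2^\gamma$ matrix $G$ *local* if $G_{k,y}=0$ whenever $d_H(k,y)>\rho$. In that case node $k$ can compute $(Ga)(k)$. To *broadcast $Ga$*, fix a basis among the rows of $G$ and let the corresponding nodes send their entries. All nodes then know $Ga$ after $\operatorname{rank}G$ transmissions.

Let $\tau_i$ be the operator that flips coordinate $i$ of the argument, and let $P=\tau_1\cdots\tau_\gamma$, so that $(Pa)(y)=a(\bar y)$. Either of the following methods can be used.

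**XOR Shuffle Method:** Work over $\mathbb F_2$. For $J\subseteq[\gamma]$ put $D_J=\prod_{i\in J}(I+\tau_i)$, and define
$$F=\sum_{1\le|J|\le\rho}D_J,\qquad R=\sum_{|J|>\rho}D_J .$$
First broadcast $Fa$. Then fix a set $\mathcal Y$ of corners that indexes a basis among the rows of $R$, and send $a(y)$ and $a(\bar y)$ uncoded for each $y\in\mathcal Y$.

**Spectral Shuffle Method:** Write the IVs as vectors over $\mathbb F_p$, where $p>n$ is an odd prime. Choose a set $\mathcal I\subseteq\{0,\dots,\gamma\}$ of at most $\rho$ integers of equal parity. Broadcast $Ga$, where
$$G=\prod_{w\in\mathcal I}(\Lambda-wI),\qquad \Lambda=\frac12\sum_{i=1}^{\gamma}(I-\tau_i).$$

**Reduce Phase:** Appendix A shows that, for all $x\ne y$, every node now knows $v_{x,y}+v_{y,x}$ or $v_{x,y}-v_{y,x}$. A node that reduces function $x$ computes $v_{y,x}$ and $v_{x,x}$ from file $x$. It therefore obtains all the IVs of that function.

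**Remark 1.** The balls are used only by the senders. Decoding uses only the identity $\mathcal W_k=\mathcal M_k$. The same shuffle therefore remains valid if nodes are given additional points, and this is how we treat heterogeneous networks.

### C. 10-Dimensional Homogeneous Example

**Example 2.** Take $\Omega=\{0,1\}^{10}$ and $\rho=1$, so $K=N=Q=1024$ and $r=s=11$. For long IVs, the Spectral Shuffle Method with $\mathcal I=\{\lfloor\gamma/2\rfloor\}$ has load
$$1-2^{-10}\sum_{\gamma=0}^{10}\binom{10}{\gamma}\binom{\gamma}{\lfloor\gamma/2\rfloor}2^{-\gamma}\approx0.664 .$$
In any homogeneous matched design with these parameters, a file meets at most $110$ others. Pairing where possible and sending the rest uncoded therefore has load at least $(1023-55)/1024>0.945$.

## IV. Achievable Communication Load and Optimality

### A. Achievable Communication Load

Define
$$\sigma(\gamma,\rho)=\max_{\mathcal I}\ \Pr[\mathrm{Bin}(\gamma)\in\mathcal I],$$
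where $\mathcal I$ ranges over sets of at most $\rho$ integers of equal parity.

**Theorem 1.** Consider the ball design with any side lengths $m_i\ge2$ and radius $\rho\ge1$.

(a) For every $T$, the XOR Shuffle Method has load at most $\frac12+4e^{-\rho^2/(2n)}$.

(b) As $T\to\infty$, the load of the Spectral Shuffle Method with the best sets $\mathcal I$ tends to
$$L_{\rm b}=1-\mathbb E\,\sigma\big(d_H(x,y),\rho\big)\le\frac12+e^{-2\rho^2/n},\tag{2}$$
where $x,y$ are independent uniform points of $\Omega$.

*Proof:* See Appendix A.

The next theorem removes the requirement that the network fit a lattice.

**Theorem 2.** For every $\epsilon\in(0,1/2)$ there is a $K_0$ with the following property. Let $K\ge K_0$, and let $d_1,\dots,d_K$ be integers whose average $r$ is an integer and which satisfy
$$\exp\!\Big(3\sqrt{\ln(8/\epsilon)\,\ln K\,\ln\ln K}\Big)\le d_k\le\frac K2 .\tag{3}$$
Then there is a matched design with $N=Q=K$ and $|\mathcal M_k|=d_k$ in which every file and every function is assigned to exactly $r$ nodes. It has a shuffle of load at most $\frac12+\epsilon$ that sends only XORs of whole IVs.

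*Proof:* See Appendix B.

### B. Optimality

The first bound is a consequence of the known counting converse [1], [8]. We include it to identify the target.

**Theorem 3.** Consider any design, matched or not and with any $N$ and $Q$, that has $s=r$. If no node reduces more than a fraction $\mu$ of the functions, then
$$L^*\ge\frac{r}{2r-1}(1-\mu).$$

*Proof:* See Appendix C.

This bound does not distinguish small balls from large ones. The next theorem does, and it shows that the radius used in Theorem 1 has the right order.

**Theorem 4.** There is an absolute constant $n_0$ such that the ball design with $n\ge n_0$ and any side lengths $m_i\ge2$ satisfies the following.

(a) If $1\le\rho\le\sqrt n$, then
$$\frac3{16}\cdot\frac{\rho}{\sqrt n}\le1-L^*\le200\cdot\frac{\rho}{\sqrt n}.$$

(b) If $\sqrt n\le\rho\le n/60$, then
$$\frac16\,e^{-210\rho^2/n}\le L^*-\frac12\le e^{-2\rho^2/n}.$$

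*Proof:* See Appendix D.

**Remark 2.** A ball of radius $\rho+1$ is a union of balls of radius $\rho$, so a shuffle for radius $\rho$ also works for radius $\rho+1$. Hence $L^*$ is nonincreasing in $\rho$. As $n\to\infty$ with $\rho\le n/60$, Theorem 4 then shows that $L^*\to1$ exactly when $\rho/\sqrt n\to0$, and that $L^*\to1/2$ exactly when $\rho/\sqrt n\to\infty$.

A more direct way to shrink a hyperplane is to lower its dimension. For $1\le d\le n-1$, the *$d$-flat design* is the matched design with one node for each subset of $\Omega$ obtained by fixing $n-d$ coordinates. The case $d=n-1$ is the design of [2].

**Theorem 5.** For any side lengths $m_i\ge2$, the $d$-flat design satisfies
$$L^*\ge1-\frac{2d}{n+1}.$$

*Proof:* See Appendix C.

## V. Discussions

Letting $\epsilon$ tend to zero slowly in Theorem 2, and taking $\mu=\max_kd_k/K$ in Theorem 3, gives the following.

**Corollary 1.** Let $K\to\infty$ along integer profiles $(d_k)$ with integer average $r$. Suppose that $\max_kd_k=o(K)$ and $\ln(\min_kd_k)/\sqrt{\ln K\ln\ln K}\to\infty$. Then load $1/2+o(1)$ is achievable by a matched design with $N=Q=K$. Every scheme with $s=r$ and the same function shares has load at least $1/2-o(1)$, however many files it uses.

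### A. Homogeneous Cascaded CDC

The table lists schemes whose load approaches $1/2$ when $r\to\infty$ and $r=o(K)$.

| Scheme | Condition | Files $N$ | Matched |
|---|---|---|---|
| [1] | $r=s$ | $\binom Kr$ | yes |
| [2] | $r=s$ divides $K$ | $(K/r)^r$ | yes |
| [4], [5] | $r=s\ge(1-o(1))\sqrt K$, and a suitable design exists | $K$ is possible | yes |
| [7] | $r=s+1$, and $s$ divides $K$ | $K(K/s-1)$ | no |
| Corollary 1 | $r=s\ge\exp(\omega(\sqrt{\ln K\ln\ln K}))$ | $K$ | yes |

A homogeneous design has at least $K/r$ files, since each node maps at least one. For $r=K^{o(1)}$, our number of files is therefore within a factor $K^{o(1)}$ of the minimum.

Flats cannot achieve this. With equal sides $m$, the $d$-flat design has $N=m^n$ and $K/r=m^{n-d}$. The requirement $N=(K/r)^{1+o(1)}$ forces $d=o(n)$, and then $L^*\to1$ by Theorem 5.

**Remark 3.** Combining several transmissions at the receiver is essential. Consider a homogeneous matched design with $N=K$. Suppose that every transmission is an XOR of packets of IVs, and that each packet is recovered from that transmission and local IVs by a node that needs it. If $v_{x,y}$ and $v_{x',y'}$ occur together, then $y$ and $y'$ share a node, and so do $y'$ and $x$. For each $y$, at most $r^4$ points $x$ are linked to it in this way. All other IVs must be sent uncoded, so the load is at least $1-r^4/K$. This tends to $1$ when $r=K^{o(1)}$.

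### B. Heterogeneous Cascaded CDC

The design of [2] requires the nodes to split into classes of equal capacity, each covering the library exactly once. Theorem 2 needs no classes. Within the range (3), the capacities are arbitrary apart from having an integer average.

The cost is joint decoding. All coding matrices have order at most $K$, so they can be computed in time polynomial in $K$, but a node may have to process many transmissions to recover one IV. Theorem 2 is also asymptotic. For networks of moderate size, the exact expression in (2) is the relevant one, as in Example 2.

## VI. Conclusion

Replacing the hyperplanes of the hypercuboid design by Hamming balls gives load $1/2+o(1)$ with $K$ files and computation load $K^{o(1)}$. The transition in the optimal load occurs at radius $\Theta(\sqrt n)$, even for nonlinear shuffles. Two questions remain. We have not determined the limiting load at radius $c\sqrt n$. We also do not know whether another shape allows a computation load substantially below $\exp(\sqrt{\ln K\ln\ln K})$ with $K$ files.

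## Appendix A: Proof of Theorem 1

Suppose that every $\gamma$-subcube uses $c_\gamma2^\gamma$ transmissions, with $c_0=0$. Since the subcubes partition the IVs, the number of transmissions per IV is $\mathbb E\,c_{d_H(x,y)}$.

**(a)** The matrix $D_J$ involves only flips of coordinates in $J$, so $F$ is local. Expanding $P=\prod_i\big(I+(I+\tau_i)\big)$ over $\mathbb F_2$ gives
$$I+P=F+R.\tag{4}$$
After the first step, all nodes know $Fa$. After the second step, they know
$$(Ra)(y)=a(y)+a(\bar y)+(Fa)(y)\qquad(y\in\mathcal Y).$$
The rows indexed by $\mathcal Y$ span the row space of $R$, so the nodes know $Ra$. By (4) they know $a(y)+a(\bar y)$ for every $y$, as the Reduce phase requires. The number of transmissions is at most $\operatorname{rank}F+2\operatorname{rank}R$.

The operators $D_J$ commute, and $D_J^2=0$ for $J\neq\emptyset$. In characteristic two this gives $F^2=0$, and hence $\operatorname{rank}F\le2^{\gamma-1}$.

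To bound the rank of $R$, identify functions on $\{0,1\}^\gamma$ with multilinear polynomials over $\mathbb F_2$. The operator $I+\tau_i$ deletes $y_i$ from a monomial that contains it and annihilates the other monomials. Thus $R$ lowers degree by more than $\rho$. In particular, it maps the monomials of degree at most $(\gamma+\rho)/2$ into the span of those of degree below $(\gamma-\rho)/2$. Each remaining monomial adds at most one to the rank. By (1),
$$\frac{\operatorname{rank}R}{2^\gamma}\le\Pr\Big[\mathrm{Bin}(\gamma)<\frac{\gamma-\rho}2\Big]+\Pr\Big[\mathrm{Bin}(\gamma)>\frac{\gamma+\rho}2\Big]\le2e^{-\rho^2/(2\gamma)} .$$
Since $\gamma\le n$, we obtain $c_\gamma\le\frac12+4e^{-\rho^2/(2n)}$.

**(b)** The entries of $\Lambda$ vanish beyond distance one. Since $G$ is a polynomial of degree at most $\rho$ in $\Lambda$, it is local.

Because $p$ is odd, the characters $\chi_J(y)=(-1)^{\sum_{i\in J}y_i}$ form a basis of the functions on the subcube. They satisfy
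$$\Lambda\chi_J=|J|\chi_J,\qquad P\chi_J=(-1)^{|J|}\chi_J .$$
Because $p>\gamma$, the kernel of $G$ is spanned by the $\chi_J$ with $|J|\in\mathcal I$. For the best $\mathcal I$, this gives $c_\gamma=1-\sigma(\gamma,\rho)$. The same formula holds for $\gamma=0$.

Let $\zeta$ be the common value of $(-1)^w$ on $\mathcal I$. Then $\ker G\subseteq\ker(I-\zeta P)$, so $Ga$ determines $a(y)-\zeta a(\bar y)$ for every $y$. This proves correctness. An IV fits in $\lceil T/\log_2p\rceil$ field symbols, so each transmission takes $T+O(\log p)$ bits. The load therefore tends to $L_{\rm b}$.

Finally, the interval $(\gamma/2-\rho,\gamma/2+\rho]$ contains $\rho$ integers of each parity. By (1), it contains $\mathrm{Bin}(\gamma)$ with probability at least $1-2e^{-2\rho^2/n}$. One parity class has at least half of this probability, so $\sigma(\gamma,\rho)\ge\frac12-e^{-2\rho^2/n}$. ∎

## Appendix B: Proof of Theorem 2

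Fix $\epsilon$ and let $K$ be large.

*Step 1: the lattice.* Put
$$\ell=\ln K,\quad n=\Big\lceil\frac{2\ell}{\ln\ell}\Big\rceil,\quad K'=\Big(1-\frac\epsilon8\Big)K,\quad m=\big\lfloor (K')^{1/n}\big\rfloor,\quad\rho=\Big\lceil\sqrt{2n\ln(8/\epsilon)}\Big\rceil .$$
Then $\ln m=(\frac12+o(1))\ln\ell$ and $m^n\le K'<(m+1)^n$. Start with all sides equal to $m$, and raise them to $m+1$ one at a time for as long as their product stays at most $K'$. The resulting lattice has size $X$ with $K'm/(m+1)<X\le K'$. Since $m\to\infty$,
$$\epsilon K/8\le K-X\le\epsilon K/4 .$$
The ball size satisfies $b\le\sum_{j\le\rho}\binom njm^j\le(enm/\rho)^\rho$. Here $\ln(enm/\rho)=(1+o(1))\ln\ell$, and so
$$\ln b\le(2+o(1))\sqrt{\ln(8/\epsilon)\,\ell\ln\ell}.$$
For large $K$, this gives $b\le K-X$ and, by (3), $2b\le d_k$ for all $k$.

Identify $X$ of the indices in $[K]$ with $\Omega$, and give each such node $k$ the base set $\mathcal B_k=\mathcal B(k)$. Arrange the other $K-X$ indices in a cycle. For each of these, let $\mathcal B_k$ consist of the $b$ consecutive indices starting at $k$. Every base set has size $b$, and every index lies in $b$ base sets.

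*Step 2: completing the design.* We must add $d_k-b$ new indices to node $k$, using each index $r-b$ times. Form a flow network with the following arcs:

- from the source to each index, with capacity $r-b$;
- from index $y$ to node $k$ whenever $y\notin\mathcal B_k$, with capacity $1$;
- from node $k$ to the sink, with capacity $d_k-b$.

An integral flow of value $(r-b)K$ gives the required assignment. By the max-flow min-cut theorem, it exists if every set $Y$ of indices satisfies
$$\sum_k\min\{d_k-b,\ |Y\setminus\mathcal B_k|\}\ge(r-b)|Y| .$$
Let $u_k=|Y\cap\mathcal B_k|$, so that $\sum_ku_k=b|Y|$. The condition is equivalent to
$$\sum_k\min\{d_k-b+u_k,\ |Y|\}\ge r|Y|.\tag{5}$$
If $|Y|\le K/2$, both arguments of the $k$-th minimum are at least $d_k|Y|/K$, because $d_k-b\ge d_k/2$. Summing over $k$ gives (5). If $|Y|>K/2$, then $d_k-b+u_k\le d_k<|Y|$. The left side of (5) then equals $(r-b)K+b|Y|\ge r|Y|$.

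Let $\mathcal M_k=\mathcal W_k\supseteq\mathcal B_k$ be the resulting sets.

*Step 3: the shuffle.* Apply the XOR Shuffle Method to the IVs with both indices in $\Omega$. By Remark 1, it serves every node that needs them. By Theorem 1(a), it contributes at most $\frac12+\frac\epsilon2$ to the load. Send all other IVs uncoded. They contribute at most $2(K-X)/K\le\epsilon/2$. ∎

## Appendix C: Proofs of Theorems 3 and 5

For a set $U$ of nodes, write $\mathcal M_U=\bigcup_{k\in U}\mathcal M_k$ and $\mathcal W_U=\bigcup_{k\in U}\mathcal W_k$.

**Lemma 1.** Consider any design. Let $U$ be a random set of nodes with $\Pr[k\in U]\ge\theta$ for every $k$, where $0\le\theta<1$. Define
$$p_{x,y}=\Pr[x\in\mathcal W_U,\ y\notin\mathcal M_U],\qquad q_y=\Pr[y\in\mathcal M_U].$$
Then
$$L^*\ge\frac1{QN}\sum_{x,y}\frac{p_{x,y}}{p_{x,y}+q_y-\theta},\tag{6}$$
where terms with $p_{x,y}=0$ are read as zero.

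*Proof:* Fix a valid shuffle and write $Z=(Z_1,\dots,Z_K)$. For a set $S$ of nodes, let $Y_S$ be the collection of IVs $v_{x,y}$ with $x\in\mathcal W_S$ or $y\in\mathcal M_S$. Put $g(S)=H(Z\mid Y_S)$.

Fix sets $S$ and $U$, and let $V_U$ be the IVs of the files in $\mathcal M_U$. The messages $Z_U$ are functions of $V_U$, so
$$g(S)=H(Z_U\mid Y_S)+H(Z\mid Z_U,Y_S)\ge H(Z_U\mid Y_S)+H(Z\mid V_U,Y_S).$$
The pair $(Z,V_U)$ determines all IVs of the functions in $\mathcal W_U$. By the chain rule and the independence of the IVs,
$$H(Z\mid V_U,Y_S)=T\,\nu(S,U)+g(S\cup U),$$
where $\nu(S,U)$ counts the pairs $(x,y)$ with $x\in\mathcal W_U\setminus\mathcal W_S$ and $y\notin\mathcal M_{S\cup U}$. We also have
$$H(Z_U\mid Y_S)\ge\sum_{k\in U}H(Z_k\mid Z_1,\dots,Z_{k-1},Y_S).$$
The average of the right side over $U$ is at least $\theta g(S)$; this is Shearer's inequality. Combining the three displays gives
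$$(1-\theta)g(S)\ge T\,\mathbb E\,\nu(S,U)+\mathbb E\,g(S\cup U).\tag{7}$$

Let $U_1,U_2,\dots$ be independent copies of $U$. Put $S_i=U_1\cup\dots\cup U_i$ and $g_i=\mathbb E\,g(S_i)$, with $S_0=\emptyset$. One copy covers neither function $x$ nor file $y$ with probability $1-p_{x,y}-q_y$. Hence (7) yields
$$(1-\theta)g_i\ge g_{i+1}+T\sum_{x,y}p_{x,y}(1-p_{x,y}-q_y)^i .$$
Iterating and using $g_i\ge0$, we obtain
$$H(Z)=g_0\ge T\sum_{x,y}\sum_{i\ge0}\frac{p_{x,y}(1-p_{x,y}-q_y)^i}{(1-\theta)^{i+1}} .$$
Every file is mapped somewhere, so $q_y\ge\theta$. For $p_{x,y}>0$, the inner series therefore converges to the corresponding term of (6). Finally, $H(Z)\le LQNT$. ∎

**Proof of Theorem 3.** The case $K=1$ is trivial. Otherwise let $U$ be one uniformly chosen node, so that $\theta=1/K$. Suppose that file $y$ is mapped at $r_y$ nodes. Then $q_y=r_y/K$ and $p_{x,y}\le r/K$. The nodes that map $y$ each reduce at most $\mu Q$ functions, so the average of $Kp_{x,y}$ over $x$ is at least $r-\mu r_y$. By (6),
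$$L^*\ge\frac1N\sum_y\frac{r-\mu r_y}{r+r_y-1}.$$
The summand equals $-\mu+\frac{r+\mu(r-1)}{r+r_y-1}$, which is convex in $r_y$. The average of $r_y$ is $r$, and Jensen's inequality finishes the proof. ∎

**Proof of Theorem 5.** Choose one of the $M=\sum_im_i$ axis-parallel hyperplanes uniformly, and let $U$ consist of the flats inside it. Then $\mathcal M_U=\mathcal W_U$ is that hyperplane. With $\gamma=d_H(x,y)$, we have
$$\theta=\frac{n-d}M,\qquad q_y=\frac nM,\qquad p_{x,y}=\frac\gamma M .$$
By (6),
$$1-L^*\le\mathbb E\,\frac d{\gamma+d}\le d\,\mathbb E\,\frac1{\gamma+1}.$$
For uniform $x,y$, the distance $\gamma$ stochastically dominates $\mathrm{Bin}(n)$. The claim follows from
$$\mathbb E\,\frac1{\mathrm{Bin}(n)+1}=\frac{2-2^{-n}}{n+1}\le\frac2{n+1}.$$
∎

## Appendix D: Proof of Theorem 4

**Achievability.** The upper bound in (b) is (2). For (a), let $\gamma\le n$. Chebyshev's inequality gives $\Pr[|\mathrm{Bin}(\gamma)-\gamma/2|<\sqrt n]\ge3/4$. One parity class in this interval has probability at least $3/8$, and it has at most $\sqrt n+1\le2\sqrt n$ elements. Keep its $\rho$ most likely elements, or all of them if there are fewer. This gives $\sigma(\gamma,\rho)\ge3\rho/(16\sqrt n)$, and (2) applies.

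**A random set of nodes.** Independently for each $i$, choose $\xi_i:[m_i]\to\{-1,1\}$ uniformly among the maps with $|\sum_j\xi_i(j)|\le1$. Each $\xi_i$ takes both values, and its distribution is unchanged by negation. Put
$$\phi(y)=|\{i:\xi_i(y_i)=1\}| .$$
For each fixed $y$, this is distributed as $\mathrm{Bin}(n)$. For a positive integer $t\le n-\rho$, let
$$U=\{k:\phi(k)\ge t+\rho\}.$$
Changing one coordinate changes $\phi$ by at most one. Moreover, $\phi$ can always be raised by one in this way unless it equals $n$. Hence $\mathcal M_U=\mathcal W_U=\{y:\phi(y)\ge t\}$. Lemma 1 applies with
$$\theta=\Pr[\mathrm{Bin}(n)\ge t+\rho],\qquad q_y=q:=\Pr[\mathrm{Bin}(n)\ge t],\qquad p_{x,y}=\Pr[\phi(x)\ge t>\phi(y)].$$

If $x$ and $y$ are also chosen independently and uniformly, the pairs $(\xi_i(x_i),\xi_i(y_i))$ are independent over $i$, and
$$\Pr[\xi_i(x_i)\ne\xi_i(y_i)]=\frac{2\lfloor m_i/2\rfloor\lceil m_i/2\rceil}{m_i^2}\ge\frac49 .\tag{8}$$

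**Converse in (a).** Take $t=\lceil n/2\rceil$. Each value of $\mathrm{Bin}(n)$ has probability at most $1/\sqrt n$, so $0<q-\theta\le\rho/\sqrt n$. By (6),
$$1-L^*\le\mathbb E_{x,y}\,\frac{q-\theta}{p_{x,y}+q-\theta}.\tag{9}$$

Let $J=\{i:\xi_i(x_i)\ne\xi_i(y_i)\}$. By (8) and Hoeffding's inequality, $\Pr[|J|<n/3]\le e^{-2n/81}$. Call $(x,y)$ *good* if $\Pr_\xi[|J|\ge n/3]\ge1/2$. By Markov's inequality, at most a fraction $2e^{-2n/81}$ of the pairs are not good.

Fix a good pair and condition on a value of $J$ with $|J|\ge n/3$. Negating any $\xi_i$ preserves $J$, so the signs $\xi_i(x_i)$ remain independent and uniform. Let
$$\alpha=\sum_{i\notin J}\xi_i(x_i),\qquad\beta=\sum_{i\in J}\xi_i(x_i).$$
Then $2\phi(x)-n=\alpha+\beta$ and $2\phi(y)-n=\alpha-\beta$. Thus $\phi(x)\ge t>\phi(y)$ whenever $|\alpha|\le\sqrt n<\beta$.

Chebyshev's inequality gives $\Pr[|\alpha|\le\sqrt n]\ge1/3$. A standard normal variable exceeds $\sqrt3$ with probability greater than $0.04$. By the central limit theorem, for $n\ge n_0$,
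$$\Pr[\beta>\sqrt n]\ge\Pr\big[\beta>\sqrt{3|J|}\big]\ge1/30 .$$
Since $\alpha$ and $\beta$ are conditionally independent, every good pair has $p_{x,y}\ge1/180$. Each term in (9) is at most one, so for large $n_0$,
$$1-L^*\le\frac{180\rho}{\sqrt n}+2e^{-2n/81}\le\frac{200\rho}{\sqrt n}.$$

**Converse in (b).** Take $t=\lceil n/2\rceil+8\rho$, so that $q\le1/2$. Let $\kappa=\Pr[\phi(x)\ge t,\ \phi(y)\ge t]$, where $x$, $y$ and $\xi$ are all random. Then $p_{x,y}\le q$ and $\mathbb E\,p_{x,y}=q-\kappa$. By (6),
$$L^*\ge\frac{q-\kappa}{2q-\theta}=\frac12+\frac{\theta-2\kappa}{2(2q-\theta)}.\tag{10}$$

We first bound $\kappa$. The quantity $\phi(x)+\phi(y)-n$ is the sum of the $n$ independent variables $(\xi_i(x_i)+\xi_i(y_i))/2$. Each is symmetric on $\{-1,0,1\}$ and, by (8), is nonzero with probability at most $5/9$. Its moment generating function is at most
$$1+\tfrac59(\cosh\lambda-1)\le e^{5\lambda^2/18},$$
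as one sees by comparing power series term by term. The Chernoff bound gives
$$\kappa\le\exp\Big(-\frac{9(16\rho)^2}{10n}\Big)\le e^{-230\rho^2/n}.\tag{11}$$

We next bound $\theta$. For $j=(\frac12+u)n$ with $0\le u\le1/6$, the standard binomial estimate [14, Ch. 10, Lemma 7] gives
$$2^{-n}\binom nj\ge\frac{e^{-nD(u)}}{\sqrt{2n}},\qquad D(u)=\sum_{i\ge1}\frac{(2u)^{2i}}{2i(2i-1)}\le2.1u^2 .$$
The $\rho$ integers $j$ from $t+\rho$ to $t+2\rho-1$ all have $u\le10\rho/n\le1/6$. Since $\rho\ge\sqrt n$,
$$\theta\ge\frac{\rho}{\sqrt{2n}}\,e^{-210\rho^2/n}\ge\frac1{\sqrt2}\,e^{-210\rho^2/n}.\tag{12}$$

By (11), (12) and $\rho^2\ge n$, we have $\kappa\le\theta/4$. Also $0<2q-\theta\le1$. Hence (10) gives
$$L^*-\frac12\ge\frac\theta4\ge\frac16\,e^{-210\rho^2/n}.$$
∎

## References

[1] S. Li, M. A. Maddah-Ali, Q. Yu, and A. S. Avestimehr, "A fundamental tradeoff between computation and communication in distributed computing," *IEEE Trans. Inf. Theory*, vol. 64, no. 1, 2018.

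[2] N. Woolsey, R.-R. Chen, and M. Ji, "A combinatorial design for cascaded coded distributed computing on general networks," arXiv:2008.00581, 2020.

[3] J. Jiang, W. Wang, and L. Zhou, "Cascaded coded distributed computing schemes based on symmetric designs," *IEEE Trans. Commun.*, vol. 70, 2022.

[4] M. Cheng, Y. Wu, X. Li, and D. Wu, "Asymptotically optimal coded distributed computing via combinatorial designs," arXiv:2302.05826, 2023.

[5] Y. Cheng, G. Luo, X. Cao, M. F. Ezerman, and S. Ling, "Sharper asymptotically optimal CDC schemes via combinatorial designs," arXiv:2307.04209, 2023.

[6] Y. Cheng, G. Luo, X. Cao, M. F. Ezerman, and S. Ling, "A construction of asymptotically optimal cascaded CDC schemes via combinatorial designs," arXiv:2309.04305, 2023.

[7] M. Zhang, Y. Wu, M. Cheng, and D. Wu, "Order optimal cascaded coded distributed computing with low complexity and improved flexibility," arXiv:2307.14927, 2023.

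[8] P. Krishnan, L. Natarajan, and V. Lalitha, "An umbrella converse for data exchange: Applied to caching, computing, and shuffling," arXiv:2010.10459, 2020.

[9] J. Aspnes, R. Beigel, M. Furst, and S. Rudich, "The expressive power of voting polynomials," *Combinatorica*, vol. 14, 1994.

[10] J. Alman and R. Williams, "Probabilistic rank and matrix rigidity," in *Proc. ACM STOC*, 2017.

[11] E. Croot, V. F. Lev, and P. P. Pach, "Progression-free sets in $\mathbb Z_4^n$ are exponentially small," *Ann. of Math.*, vol. 185, 2017.

[12] A. Golovnev and I. Haviv, "The (generalized) orthogonality dimension of (generalized) Kneser graphs: Bounds and applications," arXiv:2002.08580, 2020.

[13] F. R. K. Chung, R. L. Graham, P. Frankl, and J. B. Shearer, "Some intersection theorems for ordered sets and graphs," *J. Combin. Theory Ser. A*, vol. 43, 1986.

[14] F. J. MacWilliams and N. J. A. Sloane, *The Theory of Error-Correcting Codes*. North-Holland, 1977.
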